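\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\mathcal T}
\newcommand{\Sym}{\mathsf S}
\newcommand{\im}{\mathrm i}
\allowdisplaybreaks
\begin{document}

\title{Quantifying Steady-State Input Uncertainty via Shuffled Simulation, under Only Harris Ergodicity and the Ordinary Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Input uncertainty is usually quantified by driving a simulation model with fitted input distributions. In steady state this can be inconsistent, and existing nonparametric guarantees need conditions that keep the fitted model stable. We show that no such conditions are needed if the model is instead rerun on random shuffles of the input data. Take i.i.d.\ input data sets of comparable sizes and any Harris ergodic model whose output empirical process obeys the ordinary, non-degenerate central limit theorem under the true inputs. We construct an asymptotically exact confidence band for the steady-state output distribution, at a simulation cost linear in the data size and without estimating a covariance. The system logic need only be measurable, the output may be multi-dimensional, and coverage is uniform over families of models in which the two hypotheses hold uniformly. For a fixed model with square-integrable outputs, the same hypotheses yield an influence function, and the median of a growing number of shuffled runs is asymptotically linear. This median is statistically efficient whenever the central limit theorem persists under local perturbations of the inputs. In contrast, every model-independent rule for fitting an input distribution is inconsistent along some sequence of models covered by our theorem.
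\end{abstract}

\section{Introduction}\label{sec:intro}

A simulation model turns random inputs into outputs whose distribution informs a decision. When the input distributions are known only through data, an output analysis must account for the noise in those data as well as for Monte Carlo noise. This is the input uncertainty problem, surveyed in \cite{bls}.

Methods for it include the bootstrap and the delta method \cite{ch,bs}, subsampling \cite{lq}, sectioning \cite{gl} and the cheap bootstrap \cite{lam}. They all fit input distributions to the data, often the empirical ones, and simulate the fitted model. Their nonparametric theory is mostly confined to finite horizons. In that setting, Chen, Lam and Liu \cite{cll} obtain a confidence band for a whole output distribution function by inflating the Kolmogorov-Smirnov (KS) band. They leave open the extension to steady state, along with multi-dimensional outputs, bands of varying width and dependent inputs.

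Steady state raises a new difficulty, because a model that is stable under the true inputs need not be stable under fitted ones. Earlier results treat special structures, such as the GI/G/1 queue \cite{pitts}, linear processes \cite{sw} and regenerative models \cite{hsf}. The most general theory we know is that of Fan and Glynn \cite{fg}. They derive influence functions for steady-state means and show that plugging in the empirical distribution can be inconsistent. They prove that it is asymptotically normal and efficient for chains with an accessible atom or with continuity properties, under Lyapunov conditions that control both the true and the empirically driven dynamics. An analyst who knows the inputs assumes much less, namely ergodicity and a central limit theorem (CLT). Does input uncertainty really require more?

We show that it does not. A \emph{shuffled run} feeds the model the observations themselves, each at most once and in random order. Our results are as follows.

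\begin{enumerate}
\item Suppose the data sizes are comparable and, under the true inputs, the model forgets its initial state in total variation and obeys the ordinary CLT. Then shuffled runs on the same data are jointly asymptotically Gaussian along subsequences, and comparing random halves of the data gives an asymptotically exact band (Theorem~\ref{thm:main} and Corollary~\ref{cor:band}). The model may change with the data size, which gives uniform coverage. For a fixed ergodic model, forgetting can be replaced by a martingale approximation and a negligible initial transient.
\item For a fixed Harris ergodic model with square-integrable outputs, the CLT alone implies that an influence function exists and that the median of many shuffled runs is asymptotically linear (Theorem~\ref{thm:linear}). If the CLT persists under local perturbations of the inputs, this median attains the nonparametric efficiency bound (Theorem~\ref{thm:eff}).
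\item No rule that fits an input distribution without reference to the model is consistent for all the sequences of models in the first result (Proposition~\ref{prop:sharp}).
\end{enumerate}

Multi-dimensional outputs, prescribed varying widths and inputs modulated by an observed finite Markov chain are covered in Corollaries~\ref{cor:ks} and~\ref{cor:markov}.

Several ingredients of the procedure are classical. One pass through the data is trace-driven simulation. Ordinary output analysis applies to it, but it is inefficient in general, and our subject is what happens when the data are reused. Averaging over orderings is the principle behind U-statistics \cite{hoeffding}. U-statistics of growing order were used for renewal functions in \cite{frees} and for stationary laws of linear processes in \cite{sw}, which is the closest precedent for our estimator. Half-sampling goes back at least to \cite{mccarthy}, and the use of a fixed number of resamples appears in \cite{hall,lam}.

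The main technical step is a CLT conditional on the unordered data. Ergodicity allows a run to be cut into nearly independent blocks separated by short gaps. The conditioning, however, involves the observations read during the gaps, and these are what made the blocks independent. We remove this obstacle with an orthogonality argument that exchanges the gap observations with unread ones. We then reveal the blocks one at a time and show that the data enter their conditional means only through a linear statistic. At no point is the model analyzed under a fitted distribution.

Section~\ref{sec:form} formulates the problem. Section~\ref{sec:method} presents the band and its guarantees, and Section~\ref{sec:impl} treats implementation and efficiency. Section~\ref{sec:tech} states the conditional CLT, Section~\ref{sec:ex} examines the assumptions, and Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

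\medskip
\noindent{\bf Notations.} We write $\mu f=\int f\,d\mu$ and $I(A)$ for an indicator. The norm $|\cdot|$ is Euclidean, $\|\cdot\|$ is the supremum norm over an index set $\T$, $\|\cdot\|_2$ is the $L^2$ norm, and $\|\mu-\mu'\|_{TV}=\sup_A|\mu(A)-\mu'(A)|$. Weak convergence, denoted $\Rightarrow$, is understood as in \cite{vw}. For covariance functions, $\Gamma\preceq\Sigma$ means that $\Sigma-\Gamma$ is positive semi-definite. State and input spaces are standard Borel.

\section{From Finite-Horizon to Steady-State Input Uncertainty}\label{sec:form}

\subsection{The Finite-Horizon Problem}

There are $m$ unknown input distributions $P_1,\ldots,P_m$. We observe independent data $X_{i,j}\sim P_i$, $j=1,\ldots,n_i$. In a finite-horizon model the output is $h(\mathbf X_1,\ldots,\mathbf X_m)$, where $\mathbf X_i$ consists of a fixed number $T_i$ of independent draws from $P_i$. In \cite{cll}, outputs are generated by drawing the data with replacement. The rescaled error of their distribution function converges to a Brownian bridge plus an independent Gaussian process due to the data. The proof uses the fact that a fixed number of draws rarely contains a repetition, which is false for a long run.

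\subsection{Steady-State Input Uncertainty}

We consider the recursion
\begin{equation}\label{model}
W_k=\phi(W_{k-1},\xi_k),\qquad \xi_k=(\mathbf X_1(k),\ldots,\mathbf X_m(k),U_k).
\end{equation}
Here $\phi$ is measurable, $\mathbf X_i(k)=(X_{i,1}(k),\ldots,X_{i,T_i}(k))$ consists of draws from $P_i$, and the $U_k$ are i.i.d.\ internal random numbers with a known law. All these variables are independent of each other and of $W_0$. A step may ignore some of its inputs, so \eqref{model} includes discrete-event models in which the state decides which input is needed next. Finite-horizon models are the case where $\phi$ ignores $W_{k-1}$.

Let $K$ be the transition kernel under the true inputs, $\pi$ a stationary law, and $\nu$ the law from which we start simulations. We write $\Prob_\pi$ and $\Prob_\nu$ for the corresponding laws of \eqref{model}, and put
\[
\beta(k)=\int\|K^k(w,\cdot)-\pi\|_{TV}\,\pi(dw).
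\]
The model is \emph{Harris ergodic} if $\|K^k(w,\cdot)-\pi\|_{TV}\to0$ for every $w$.

Let $f_t\in L^1(\pi)$, $t\in\T$, be output functions, with $\T$ countable. Our target is $Q(t)=\pi f_t$, and we assume $\sup_t|f_t(w)-Q(t)|<\infty$ for each $w$. The choice $f_t(w)=I(h(w)\le t)$ with rational $t$ gives a steady-state distribution function, and a single $f$ gives a steady-state mean. Define
\[
S_k(t)=\sum_{j=1}^k\big(f_t(W_j)-Q(t)\big).
\]
We seek $\hat Q$ and $\hat q$ with $\Prob(\|\hat Q-Q\|\le\hat q)\to1-\alpha$, in which case the band $\hat Q\pm\hat q$ is \emph{asymptotically exact}.

\section{Methodology to Quantify Steady-State Input Uncertainty}\label{sec:method}

\subsection{Main Idea on Band Construction}

Choose a run length $N$ with $T_iN\le n_i$ for all $i$. A shuffled run permutes each data set uniformly at random, draws fresh $W_0\sim\nu$ and $U_1,\ldots,U_N$, and performs $N$ steps of \eqref{model}, reading the permuted data in order. It returns $\bar Q(t)=N^{-1}\sum_{k\le N}f_t(W_k)$. Let $\hat Q$ be the average of $R$ such runs, independent given the data.

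Since the data are i.i.d., each shuffled run has exactly the law $\Prob_\nu$. By Jensen's inequality,
\[
\E\,\Psi(\|\hat Q-Q\|)\le\E_\nu\Psi(\|S_N\|/N)
\]
for every increasing convex $\Psi$. Thus $\hat Q$ is at least as accurate as one run of length $N$ under the true inputs. Different runs are dependent, and their common component is the input uncertainty.

To measure the error, split every data set at random into two halves of size $\lfloor n_i/2\rfloor$. Compute the same estimator from each half with run length $\lfloor N/2\rfloor$, obtaining $\hat Q^+$ and $\hat Q^-$, and set
\[
\Delta=\tfrac12(\hat Q^+-\hat Q^-).
\]
Repeating this with independent splits gives $\Delta_1,\ldots,\Delta_B$. We will show that these behave like independent copies of $\hat Q-Q$. The rank of $\|\hat Q-Q\|$ among the $B+1$ norms is then asymptotically uniform.

\subsection{Main Theoretical Guarantees}

Limits are taken as $N\to\infty$, with $m$, the $T_i$ and $\T$ fixed. The \emph{model}, meaning $\phi$, $\nu$, $\pi$, the $f_t$ and the laws of all inputs, may depend on $N$ unless we call it fixed.

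\begin{assumption}[Balanced sizes]\label{a:size}
For each $i$, $T_iN\le n_i$ and $T_iN/n_i\to\lambda_i\in(0,1]$.
\end{assumption}

\begin{assumption}[Ordinary CLT]\label{a:clt}
There is a tight mean-zero Gaussian element $\mathbb Z$ of $\ell^\infty(\T)$, with covariance function $\Sigma\not\equiv0$, such that $S_{k_N}/\sqrt N\Rightarrow\sqrt u\,\mathbb Z$ under $\Prob_\pi$ whenever $k_N\le N$ and $k_N/N\to u\in[0,1]$.
\end{assumption}

\begin{assumption}[Forgetting]\label{a:mix}
There are positive integers $q=o(N)$ such that $\beta(q)\to0$, $\|\nu K^q-\pi\|_{TV}\to0$, and $\|S_q\|=o_p(\sqrt N)$ under $\Prob_\nu$.
\end{assumption}

For a fixed model, Assumption~\ref{a:clt} says only that $S_k/\sqrt k\Rightarrow\mathbb Z$. Every fixed Harris ergodic model satisfies Assumption~\ref{a:mix}, for every $\nu$, by taking $q\to\infty$ slowly. For chains that are not Harris ergodic we offer an alternative.

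\begin{assumption}[Martingale approximation]\label{a:mart}
The model is fixed and $\pi$ is ergodic. For each $t$ there is a function $D_t$ with $\E D_t(w,\xi_1)=0$ for $\pi$-a.e.\ $w$, $\E_\pi D_t(W_0,\xi_1)^2<\infty$, and
\[
S_N(t)=\sum_{k=1}^ND_t(W_{k-1},\xi_k)+o_p(\sqrt N)\quad\text{under }\Prob_\pi.
\]
Moreover, initial states $W_0\sim\nu$ and $W_0'\sim\pi$ can be coupled, independently of the inputs, so that the two chains driven by the same inputs satisfy $\|S_N-S_N'\|=o_p(\sqrt N)$.
\end{assumption}

If Poisson's equation $v_t-Kv_t=f_t-Q(t)$ has a solution in $L^2(\pi)$, one can take $D_t(w,\xi)=v_t(\phi(w,\xi))-Kv_t(w)$. See \cite{mw} for a weaker sufficient condition. Assumptions~\ref{a:clt}--\ref{a:mart} concern only the true input distributions.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{a:size} and~\ref{a:clt} hold, together with Assumption~\ref{a:mix} or~\ref{a:mart}. Every subsequence has a further subsequence, and a covariance function $\Gamma\preceq\Sigma$, along which, for all fixed $R,B\ge1$,
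\[
\sqrt N\,(\hat Q-Q,\Delta_1,\ldots,\Delta_B)\Rightarrow(\mathbb H_0,\mathbb H_1,\ldots,\mathbb H_B)\quad\text{in }\ell^\infty(\T)^{B+1}.
\]
The $\mathbb H_b$ are independent tight mean-zero Gaussian processes with common covariance
\begin{equation}\label{cov}
\Gamma+\frac{\Sigma-\Gamma}{R}.
\end{equation}
\end{theorem}

The first term of \eqref{cov} is the input noise and the second is the Monte Carlo noise. Subsequences are needed because the division of $\Sigma$ between them can vary when the model varies with $N$. They play no role in the coverage.

\begin{corollary}\label{cor:band}
Under the assumptions of Theorem~\ref{thm:main}, fix $R$, $B$ and $b^*\in\{1,\ldots,B\}$, and let $\hat q$ be the $b^*$-th smallest of $\|\Delta_1\|,\ldots,\|\Delta_B\|$. Then
\[
\Prob\big(\hat Q(t)-\hat q\le Q(t)\le\hat Q(t)+\hat q\ \ \forall t\in\T\big)\to\frac{b^*}{B+1}.
\]
The convergence is uniform over any family of models in which every sequence has a subsequence satisfying Assumptions~\ref{a:clt} and~\ref{a:mix}.
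\end{corollary}

As an example, fix $c>0$ and a summable decreasing sequence $a_k$. Consider all models with one output $|f|\le1$, with $\beta(k)+\|\nu K^k-\pi\|_{TV}\le a_k$, and with asymptotic variance at least $c$. The CLT for strongly mixing triangular arrays \cite[Chapter~4]{rio17} gives Assumption~\ref{a:clt} along subsequences, and $q=\lceil N^{1/4}\rceil$ gives Assumption~\ref{a:mix}. Coverage is therefore uniform over this family, whatever the state space, system logic and input laws.

For distribution functions, Assumption~\ref{a:clt} follows from a standard mixing condition.

\begin{corollary}\label{cor:ks}
Let the model be fixed and Harris ergodic with $\sum_k\beta(k)<\infty$, and let Assumption~\ref{a:size} hold. Let $h$ be a measurable $\mathbb R^d$-valued output and $\varrho$ a bounded positive continuous function on $\mathbb R^d$. Put $f_t=\varrho(t)I(h\le t)$, $t\in\mathbb Q^d$, and suppose some $f_t$ has nonzero asymptotic variance. Then Corollary~\ref{cor:band} gives an asymptotically exact band for the steady-state distribution function of $h$ on $\mathbb R^d$, with half-width $\hat q/\varrho(t)$ at $t$.
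\end{corollary}

Some dependent inputs can also be handled. Suppose we observe a trace $(J_k,X_k)_{0\le k\le n}$, where $J$ is an irreducible chain on $\{1,\ldots,m\}$ and, given the past, $(J_k,X_k)$ has an unknown law $P_{J_{k-1}}$. A system driven by this process has the form \eqref{model}: the state includes $J$, and each step reads one pair from every $P_i$ and uses the relevant one. Let data set $i$ list the $n_i^{\circ}$ pairs observed right after visits to $i$. Draw one independent $V\sim U[0,1]$. Round $n_i^\circ$ down to the grid $n^{3/4}(V+\{0,\pm1,\ldots\})$ and then down to an integer $n_i$. Keep the first $n_i$ pairs and take $N=\min_in_i$.

\begin{corollary}\label{cor:markov}
If this model is fixed and satisfies Assumption~\ref{a:clt} and Assumption~\ref{a:mix} or~\ref{a:mart}, the coverage of the resulting band tends to $b^*/(B+1)$ as $n\to\infty$.
\end{corollary}

\section{Efficient Implementation}\label{sec:impl}

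\subsection{Procedural Specifications}

Algorithm~\ref{alg} uses at most $(B+1)RN$ simulation steps. For a $95\%$ band one may take $B=b^*=19$, or $B=99$ and $b^*=95$ for a less variable width. There is no batch length or subsample ratio to choose, and regeneration times need not be identified.

\begin{algorithm}[ht]
\caption{Confidence Band from Shuffled Runs}\label{alg}
\textbf{Inputs:} data $\{X_{i,j}\}$, number of runs $R$, number of splits $B$, rank $b^*$
\begin{algorithmic}
\STATE Set $N=\min_i\lfloor n_i/T_i\rfloor$. Average $R$ shuffled runs of length $N$ to get $\hat Q$.
\FOR{$b=1,\ldots,B$}
\STATE Split each data set at random into two halves.
\STATE On each half, average $R$ shuffled runs of length $\lfloor N/2\rfloor$ to get $\hat Q_b^+$ and $\hat Q_b^-$.
\STATE Record $\|\Delta_b\|=\|\hat Q_b^+-\hat Q_b^-\|/2$.
\ENDFOR
\RETURN $\hat Q\pm\hat q$, where $\hat q$ is the $b^*$-th smallest recorded value.
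\end{algorithmic}
\end{algorithm}

\subsection{Statistical Guarantees on Efficiency}

Letting $R$ grow should remove the second term of \eqref{cov}. Our assumptions do not control the moments of a run on the scale $\sqrt N$, so for this purpose we use medians. Let $\tilde Q(t)$ be the median of the $R$ values $\bar Q(t)$, and define $\tilde\Delta_b$ from medians in the same way as $\Delta_b$.

\begin{theorem}\label{thm:linear}
Let the model be fixed and let Assumptions~\ref{a:size} and~\ref{a:clt} hold. Suppose either that the model is Harris ergodic with $\pi f_t^2<\infty$ for all $t$, or that Assumption~\ref{a:mart} holds. Then there are mean-zero functions $IF_i(t,\cdot)\in L^2(P_i)$ such that Theorem~\ref{thm:main} holds along the full sequence, with
\[
\Gamma(t,t')=\sum_{i=1}^m\frac{\lambda_i}{T_i}\,P_i\big(IF_i(t,\cdot)IF_i(t',\cdot)\big).
\]
If $R\to\infty$ at any rate, then for each $t$
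\begin{equation}\label{linear}
\tilde Q(t)-Q(t)=\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}IF_i(t,X_{i,j})+o_p(N^{-1/2}).
\end{equation}
Moreover, for fixed $B$, $\sqrt N(\tilde Q-Q,\tilde\Delta_1,\ldots,\tilde\Delta_B)$ converges in $\ell^\infty(\T)^{B+1}$ to independent mean-zero Gaussian processes with covariance $\Gamma$. If $\Gamma\not\equiv0$, the band built from medians has limiting coverage $b^*/(B+1)$.
\end{theorem}

When Poisson's equation has a solution $v_t\in L^2(\pi)$, the proof gives
\[
IF_i(t,x)=\sum_{a=1}^{T_i}\Big(\E_\pi[v_t(W_1)\mid X_{i,a}(1)=x]-\pi v_t\Big).
\]
For $m=T_1=1$ this is the influence function in equation (18) of \cite{fg}. For finite horizons it is that of \cite{cll}. In the latter case, $RN$ outputs drawn with replacement give the covariance $\Gamma+\Sigma/R$, which exceeds \eqref{cov} by $\Gamma/R$.

For bounded functions $g=(g_1,\ldots,g_m)$ with $P_ig_i=0$, consider the perturbed inputs $dP_i^g=(1+g_i/\sqrt N)\,dP_i$. Write $Q^g(t)$ for the steady-state value under them. An estimator is \emph{regular} if $\sqrt N$ times its error has the same limit law under every such perturbation.

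\begin{theorem}\label{thm:eff}
In the setting of Theorem~\ref{thm:linear}, fix $t$. Suppose that for every $g$ the value $Q^g(t)$ exists for large $N$, and that an ordinary run from $\nu$ under the perturbed inputs satisfies
\begin{equation}\label{local}
\frac1{\sqrt N}\sum_{k=1}^N\big(f_t(W_k)-Q^g(t)\big)\Rightarrow\mathcal N(0,\Sigma(t,t)).
\end{equation}
Then
\begin{equation}\label{deriv}
\sqrt N\big(Q^g(t)-Q(t)\big)\to\sum_{i=1}^mP_i\big(IF_i(t,\cdot)g_i\big).
\end{equation}
The limit law of any regular estimator is a convolution of $\mathcal N(0,\Gamma(t,t))$ with another law. If $R\to\infty$, then $\tilde Q(t)$ is regular with limit law $\mathcal N(0,\Gamma(t,t))$, and hence is efficient.
\end{theorem}

The last two assertions use \eqref{local} only through \eqref{deriv}. They also hold when \eqref{deriv} is known by other means.

\section{Main Technical Developments for Theoretical Guarantees}\label{sec:tech}

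Tightness is immediate, since each run has the law $\Prob_\nu$. The work lies in the joint finite-dimensional distributions. Fix $d$ indices in $\T$, and regard $S_k$ as a vector in $\mathbb R^d$ and $\Sigma$ as a matrix. To treat full and half data sets together, call sizes $(N',n_1',\ldots,n_m')$ \emph{admissible} if $N'\le N$, $N'/N$ has a positive limit, and $T_iN'\le n_i'$ for all $i$.

\begin{proposition}[Conditional CLT]\label{prop:key}
Suppose Assumption~\ref{a:clt} and Assumption~\ref{a:mix} or~\ref{a:mart} hold. There are $\mathbb R^d$-valued functions $\psi_{i,N}$ with $P_i\psi_{i,N}=0$, $P_i|\psi_{i,N}|^2=O(1)$ and
\begin{equation}\label{lind}
P_i\big(|\psi_{i,N}|^2I(|\psi_{i,N}|>\delta\sqrt N)\big)\to0\quad\text{for every }\delta>0,
\end{equation}
such that the following holds for all admissible sizes. Let $Z=\sqrt{N'}(\bar Q-Q)$ for a shuffled run of length $N'$ on data sets of sizes $n_i'$, and put
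\[
\Lambda=\sqrt{N'}\sum_{i=1}^m\frac1{n_i'}\sum_{j=1}^{n_i'}\psi_{i,N}(X_{i,j}),\qquad\Gamma_N=\mathrm{Cov}(\Lambda).
\]
Then for every $\theta\in\mathbb R^d$,
\begin{equation}\label{key}
\E\big[e^{\im\theta^\top Z}\mid\mathrm{data}\big]-\exp\Big(\im\theta^\top\Lambda-\tfrac12\theta^\top(\Sigma-\Gamma_N)\theta\Big)\overset p\to0.
\end{equation}
\end{proposition}

The same functions $\psi_{i,N}$ serve for all admissible sizes. This is why half samples reproduce the error of the full sample.

For the proof, let a run read the data in their original order. Let $\Sym$ be the operator that integrates out all other randomness and averages over all permutations within each data set. It is conditional expectation given the $\sigma$-field $\G_0$ of permutation-invariant events of the data. The conditional expectation in \eqref{key} is then $\Sym e^{\im\theta^\top Z}$. The next lemma lets us discard the observations read in the gaps between blocks, however strongly the run depends on them.

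\begin{lemma}[Exchange lemma]\label{lem:swap}
Let $F$ be a function of the data with $|F|\le1$ that depends only on the positions in two disjoint sets $\mathcal B$ and $\mathcal C$. Suppose the remaining positions contain $c$ disjoint sets, each having as many positions in every data set as $\mathcal C$ has. Then
\[
\big\|\Sym F-\Sym\,\E[F\mid X_{\mathcal B}]\big\|_2^2\le\frac1{c+1}.
\]
\end{lemma}

\section{Examples and Counterexamples}\label{sec:ex}

Example~1 of \cite{fg} is the chain on the nonnegative integers with $\phi(w,x)=(w+1)I(x\le w)$, input law $P\{x\}\propto(x+1)^{-\gamma}$ with $1<\gamma<2$, and output $f(w)=w$. Fan and Glynn show that the plug-in estimator is inconsistent, because the empirically driven chain escapes to infinity once it passes the largest observation. Under the true input the chain is aperiodic, and its return time to $0$ exceeds $k$ with probability at most $\exp(-ck^{2-\gamma})$ for some $c>0$. The regenerative CLT therefore applies. Algorithm~\ref{alg} gives an asymptotically exact interval of width $O_p(n_1^{-1/2})$, and \eqref{linear} holds.

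The next result shows what goes wrong without shuffling, without forgetting, and without the CLT. In (a)--(c), $m=T_1=1$ and $N=n_1=n$.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(a)] Take any rule, possibly randomized, that maps $n$ integer observations to a fitted law on the integers without reference to the model. There is a sequence of models with one $\{0,1\}$-valued output, satisfying Assumptions~\ref{a:size}--\ref{a:mix}, for which $Q\to1/2$ while the steady-state mean of the fitted model tends to $0$ in probability. Under every input law, these models are exactly stationary after $\lceil n^{2/3}\rceil$ steps.
\item[(b)] There is a sequence of models with $\nu=\pi$, satisfying Assumptions~\ref{a:size} and~\ref{a:clt}, for which $\sqrt N(\hat Q-Q)$ has a non-Gaussian limit when $R=2$.
\item[(c)] There is a fixed Harris ergodic model with one $\{0,1\}$-valued output and the following property. For every $c>0$ there is a perturbation $g$ such that, for large $n$, every estimator has error above $c/\sqrt n$ with probability at least $1/6$ under $P_1$ or under $P_1^g$.
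\item[(d)] Consider a fixed Harris ergodic model with one output $f\in L^2(\pi)$, under Assumption~\ref{a:size}. If $\sqrt N(\hat Q-Q)=O_p(1)$ for some fixed $R$, then $S_k/\sqrt k$ has a mean-zero, possibly degenerate, normal limit under $\Prob_\pi$.
\end{enumerate}
\end{proposition}

Part (d) says that, for such models, the ordinary CLT is necessary even for the $\sqrt N$ rate of $\hat Q$. Part (a) uses a hidden-support and repetition argument of the kind found in lower bounds for sample amplification \cite{agsv}.

\section{Conclusion and Discussion}\label{sec:conc}

For Harris ergodic models, the hypotheses of ordinary steady-state output analysis suffice to quantify nonparametric input uncertainty. Stability of a fitted model never has to be established, because shuffled runs have the law of runs under the true inputs. When the CLT persists under local perturbations, this generality costs no asymptotic efficiency.

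Our guarantees are asymptotic. We give no rate for the coverage error and report no numerical experiments. A shuffled run cannot be longer than the data allow, so the method requires the initial transient to be short compared with the data size. Among dependent inputs, we have treated only those modulated by an observed finite chain. Hidden modulation and rates of convergence remain open.

\begin{thebibliography}{99}
\bibitem{agsv} B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: increasing dataset size even when learning is impossible. \emph{Proc.\ ICML}, 2020.
\bibitem{bls} R. R. Barton, H. Lam and E. Song. Input uncertainty in stochastic simulation. In \emph{The Palgrave Handbook of Operations Research}, 573--620, 2022.
\bibitem{bs} R. R. Barton and L. W. Schruben. Resampling methods for input modeling. \emph{Proc.\ Winter Simulation Conference}, 2001.
\bibitem{bll} W. Bednorz, K. {\L}atuszy\'nski and R. Lata{\l}a. A regeneration proof of the central limit theorem for uniformly ergodic Markov chains. \emph{Electron.\ Commun.\ Probab.} 13:85--98, 2008.
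\bibitem{bill} P. Billingsley. Statistical methods in Markov chains. \emph{Ann.\ Math.\ Statist.} 32:12--40, 1961.
\bibitem{cll} M. Chen, H. Lam and Z. Liu. Quantifying distributional input uncertainty via inflated Kolmogorov-Smirnov confidence band. arXiv:2403.09877, 2024.
\bibitem{chen} X. Chen. Limit theorems for functionals of ergodic Markov chains with general state space. \emph{Mem.\ Amer.\ Math.\ Soc.} 139(664), 1999.
\bibitem{ch} R. C. H. Cheng and W. Holland. Sensitivity of computer simulation experiments to errors in input data. \emph{J.\ Stat.\ Comput.\ Simul.} 57:219--241, 1997.
\bibitem{fg} L. Fan and P. W. Glynn. Statistical inference for Markov chains with known structure. arXiv:2612.43484, 2026.
\bibitem{frees} E. W. Frees. Nonparametric renewal function estimation. \emph{Ann.\ Statist.} 14:1366--1378, 1986.
\bibitem{gl} P. W. Glynn and H. Lam. Constructing simulation output intervals under input uncertainty via data sectioning. \emph{Proc.\ Winter Simulation Conference}, 2018.
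\bibitem{hall} P. Hall. On the number of bootstrap simulations required to construct a confidence interval. \emph{Ann.\ Statist.} 14:1453--1462, 1986.
\bibitem{hh} P. Hall and C. C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem{hsf} L. He, E. Song and B. Feng. Efficient input uncertainty quantification for regenerative simulation. \emph{Proc.\ Winter Simulation Conference}, 2023.
\bibitem{hoeffding} W. Hoeffding. A class of statistics with asymptotically normal distribution. \emph{Ann.\ Math.\ Statist.} 19:293--325, 1948.
\bibitem{lam} H. Lam. Cheap bootstrap for input uncertainty quantification. \emph{Proc.\ Winter Simulation Conference}, 2022.
\bibitem{lq} H. Lam and H. Qian. Subsampling to enhance efficiency in input uncertainty quantification. \emph{Oper.\ Res.} 70:1891--1913, 2022.
\bibitem{mw} M. Maxwell and M. Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann.\ Probab.} 28:713--724, 2000.
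\bibitem{mccarthy} P. J. McCarthy. Pseudo-replication: half samples. \emph{Rev.\ Int.\ Statist.\ Inst.} 37:239--264, 1969.
\bibitem{mt} S. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic Stability}, 2nd ed. Cambridge University Press, 2009.
\bibitem{pitts} S. M. Pitts. Nonparametric estimation of the stationary waiting time distribution function for the GI/G/1 queue. \emph{Ann.\ Statist.} 22:1428--1446, 1994.
\bibitem{rio98} E. Rio. Processus empiriques absolument r\'eguliers et entropie universelle. \emph{Probab.\ Theory Related Fields} 111:585--608, 1998.
\bibitem{rio17} E. Rio. \emph{Asymptotic Theory of Weakly Dependent Random Processes}. Springer, 2017.
\bibitem{sw} A. Schick and W. Wefelmeyer. Estimating invariant laws of linear processes by U-statistics. \emph{Ann.\ Statist.} 32:603--632, 2004.
\bibitem{tsi} B. S. Tsirel'son. The density of the distribution of the maximum of a Gaussian process. \emph{Theory Probab.\ Appl.} 20:847--856, 1975.
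\bibitem{vw} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\appendix

\section{Auxiliary Results}

The first two lemmas are standard, and are stated in the forms we need.

\begin{lemma}[After Hoeffding \cite{hoeffding}]\label{lem:U}
Let $H\in L^2$ depend on the first $k_i$ observations of data set $i$, for $i\le m$, and on independent randomness. Put $\rho=\max_ik_i/n_i$ and $h_i(x)=\sum_{a\le k_i}(\E[H\mid X_{i,a}=x]-\E H)$. Then $P_ih_i^2\le k_i\mathrm{Var}(H)$, and
\[
\mathrm{Var}(\Sym H)\le\rho\,\mathrm{Var}(H),\qquad
\Big\|\Sym H-\E H-\sum_i\frac1{n_i}\sum_{j\le n_i}h_i(X_{i,j})\Big\|_2^2\le\rho^2\,\mathrm{Var}(H).
\]
\end{lemma}

\begin{proof}
The first bound follows from Cauchy-Schwarz and the orthogonality of the projections onto single observations. For the others, integrate out the independent randomness and symmetrize $H$ within each group of $k_i$ arguments. This leaves $\Sym H$ and $h_i$ unchanged and does not increase the variance. The operator $\Sym$ keeps Hoeffding components of different degrees $(d_1,\ldots,d_m)$ orthogonal, and multiplies their variances by $\prod_i\binom{k_i}{d_i}/\binom{n_i}{d_i}\le\rho^{\sum_id_i}$. The displayed linear statistic is the part of $\Sym H$ of total degree one.
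\end{proof}

\begin{lemma}\label{lem:mclt}
For each $N$, let $e_1,\ldots,e_M$ be $\mathbb R^d$-valued martingale differences for a filtration $(\G_b)_{b\ge0}$. Suppose $\sum_b\E|e_b|^4\to0$ and $\sum_b\E[e_be_b^\top\mid\G_{b-1}]-V_N\overset p\to0$ for bounded deterministic matrices $V_N$. Then
\[
\E\big[e^{\im\theta^\top\sum_be_b}\mid\G_0\big]-e^{-\theta^\top V_N\theta/2}\overset p\to0.
\]
\end{lemma}

\begin{proof}
Otherwise, along a subsequence, $V_N$ converges and there are events $E_N\in\G_0$, with probabilities bounded below, on which the real or imaginary part of the difference has a fixed sign and is bounded away from zero. The hypotheses remain true under $\Prob(\cdot\mid E_N)$. This contradicts the martingale CLT with a constant limiting variance \cite[Corollary~3.1]{hh}.
\end{proof}

\begin{lemma}\label{lem:harris}
Let a fixed model be Harris ergodic, with one output $f\in L^2(\pi)$ for which $S_k/\sqrt k$ has a mean-zero normal limit. There are an integer $p$ and a function $D$ such that, under $\Prob_\pi$, the variables $D_j=D(W_{(j-1)p},\ldots,W_{jp})$ are square-integrable, satisfy $\E_\pi[D_j\mid W_0,\xi_1,\ldots,\xi_{(j-1)p}]=0$, and give $S_k=\sum_{j\le k/p}D_j+O_p(1)$.
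\end{lemma}

\begin{proof}
Write $\bar f=f-\pi f$. There is a minorization $K^p(w,\cdot)\ge\delta I(w\in C)\mu$ with $\delta\pi(C)>0$ and $\mu$ a probability measure. The splitting construction \cite[Chapters~5 and~17]{mt} adds indicators $I_j$ such that, given the past up to time $(j-1)p$, the event $\{I_j=1,W_{jp}\in A\}$ has probability $\delta I(W_{(j-1)p}\in C)\mu(A)$. Let $\tau=\min\{j\ge1:I_j=1\}$ and $\Xi=\sum_{k=0}^{p\tau-1}\bar f(W_k)$. We have $\E_\mu\tau<\infty$ and the cycle formula
\begin{equation}\label{kac}
\E_\mu\sum_{j\le\tau}G(W_{(j-1)p})=\E_\mu\tau\cdot\pi G\qquad(G\ge0).
\end{equation}
In particular $\E_\mu\Xi=0$. For $f\in L^2(\pi)$, the CLT holds if and only if $\E_\mu\Xi^2<\infty$ (\cite[Theorem~4.1]{bll}; see also \cite[Chapter~II]{chen}).

Let $v(w)=\E_w\Xi$, which is finite $\pi$-a.e.\ by \eqref{kac}. It satisfies $\mu v=0$ and $\mu v^2\le\E_\mu\Xi^2$. Define
\[
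D_j=\sum_{k=(j-1)p}^{jp-1}\bar f(W_k)+v(W_{jp})-v(W_{(j-1)p}).
\]
Conditioning on the first $p$ steps gives $v(w)=\E_w[\sum_{k=0}^{p-1}\bar f(W_k)+(1-I_1)v(W_p)]$. Also $\E_w[I_1v(W_p)]=0$, since $\mu v=0$. Hence $\E_wD_1=0$. For $j\le\tau$, the $j$-th increment of the Doob martingale of $\Xi$ is $D_j-I_jv(W_{jp})$. Therefore
\[
\E_\mu\sum_{j\le\tau}D_j^2\le2\E_\mu\Xi^2+2\mu v^2<\infty,
\]
and \eqref{kac} gives $\E_\pi D_1^2<\infty$. The last claim follows by telescoping and stationarity.
\end{proof}

\section{Proofs}

\subsection{Proofs of Results in Section~\ref{sec:tech}}

\begin{proof}[Proof of Lemma~\ref{lem:swap}]
Put $F_0=F-\E[F\mid X_{\mathcal B}]$, so that $\|F_0\|_2\le1$. Let $F_1,\ldots,F_c$ be the functions obtained by exchanging $\mathcal C$ with each of the $c$ sets. Given $X_{\mathcal B}$, the variables $F_0,\ldots,F_c$ are independent with mean zero, so they are orthogonal. They all have the same image under $\Sym$. Thus
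\[
\|\Sym F_0\|_2^2=\Big\|\Sym\frac{F_0+\cdots+F_c}{c+1}\Big\|_2^2\le\frac1{c+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key} under Assumption~\ref{a:mix}]
\emph{Step 1: Choice of blocks and of $\psi_{i,N}$.} For an integer $L$, let $\ell=\lfloor N/L\rfloor$. Under $\Prob_\pi$, put $\zeta=S_\ell/\sqrt\ell$ and $\bar\zeta=\zeta I(|\zeta|\le L^{1/4})$. For fixed $L$, Assumption~\ref{a:clt} gives $\zeta\Rightarrow\mathcal N(0,\Sigma)$ and $S_q/\sqrt N\overset p\to0$. The moments of $\bar\zeta$ and the truncation probability then converge to their Gaussian values. By a diagonal argument, we can let $L\to\infty$ so slowly that
\begin{gather}
Lq/N\to0,\qquad L\beta(q)\to0,\qquad L\,\E_\pi\min(1,|S_q|/\sqrt N)\to0,\label{gaps}\\
L\,\Prob(\zeta\ne\bar\zeta)\to0,\qquad\sqrt L\,\E\bar\zeta\to0,\qquad\mathrm{Cov}(\bar\zeta)\to\Sigma,\qquad\E|\bar\zeta|^4=O(1).\label{trunc}
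\end{gather}
Let this stationary block read the observations $X_{i,a}$, $a\le T_i\ell$, and define
\begin{equation}\label{psi}
\psi_{i,N}(x)=\frac1{\sqrt\ell}\sum_{a=1}^{T_i\ell}\big(\E[\bar\zeta\mid X_{i,a}=x]-\E\bar\zeta\big).
\end{equation}
Lemma~\ref{lem:U} gives $P_i|\psi_{i,N}|^2=O(1)$. Also $|\psi_{i,N}|\le2T_i\sqrt N L^{-1/4}$, which implies \eqref{lind}.

The remaining steps apply to any admissible sizes, since $N'/\ell$ is of order $L$ and $T_iN'\le n_i'$. We therefore drop the primes. Fix $\varepsilon\in(0,1)$; constants in $O(\cdot)$ may depend on it.

\emph{Step 2: Reduction to independent blocks.} Let $M=\lfloor(1-\varepsilon)N/(\ell+q)\rfloor$, so that $M\le L$ and $M\ell/N\to1-\varepsilon$. Divide the run into $M$ pairs, each a gap of $q$ steps followed by a block of $\ell$ steps, and a final piece. Let $Z^\circ$ be the contribution of the blocks to $Z$, and put $F=\E[e^{\im\theta^\top Z^\circ}\mid\mathrm{data}]$, the data being read in their original order.

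The first gap contributes $o_p(1)$ to $Z$ by Assumption~\ref{a:mix}. After it, the law of the run is within $\|\nu K^q-\pi\|_{TV}$ of the stationary law. The other gaps thus contribute $o_p(1)$ by \eqref{gaps}, and the contribution of the final piece converges in law to $\mathcal N(0,\varepsilon\Sigma)$. Hence
\begin{equation}\label{tail}
\limsup_N\E\big|\Sym e^{\im\theta^\top Z}-\Sym F\big|\le(\varepsilon\,\theta^\top\Sigma\theta)^{1/2}.
\end{equation}

Let $\mathcal B$ and $\mathcal C$ be the positions read in the blocks and in the gaps. Data set $i$ has $T_iMq=o(N)$ positions in $\mathcal C$ and at least $\varepsilon T_iN$ positions outside $\mathcal B\cup\mathcal C$. Lemma~\ref{lem:swap} gives
\begin{equation}\label{swap}
\big\|\Sym F-\Sym\,\E[F\mid X_{\mathcal B}]\big\|_2\to0.
\end{equation}

Describe each block by its initial state and its inputs. By the Markov property and induction on $M$, the joint law of the blocks is within
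\[
\delta_N=\|\nu K^q-\pi\|_{TV}+M\beta(q)\to0
\]
in total variation of the law of $M$ independent stationary blocks. Construct the latter from the same observations $X_{\mathcal B}$, with fresh internal randomness and fresh initial states drawn from $\pi$. Let $\zeta_1,\ldots,\zeta_M$ be the resulting copies of $\zeta$, and put $F^*=\exp(\im\sqrt{\ell/N}\,\theta^\top\sum_b\zeta_b)$. For every function $G$ of $X_{\mathcal B}$ with $|G|\le1$ we have $|\E FG-\E F^*G|\le2\delta_N$. Thus
\[
\E\big|\E[F\mid X_{\mathcal B}]-\E[F^*\mid X_{\mathcal B}]\big|\le2\delta_N.
\]
Since $\Sym\,\E[F^*\mid X_{\mathcal B}]=\Sym F^*$, this and \eqref{swap} give $\E|\Sym F-\Sym F^*|\to0$. By \eqref{trunc}, we may also truncate and center. With $\eta_b=\sqrt{\ell/N}(\bar\zeta_b-\E\bar\zeta)$,
\begin{equation}\label{reduced}
\E\big|\Sym F-\Sym e^{\im\theta^\top\sum_b\eta_b}\big|\to0.
\end{equation}

\emph{Step 3: A martingale given the unordered data.} Call an observation unread at stage $b$ if it lies outside the first $b$ independent blocks. For $b\le M$, data set $i$ has $n_{i,b}=n_i-bT_i\ell\ge\varepsilon T_iN$ unread observations. Let $\G_b$ consist of the events that depend on the data and the other randomness of the first $b$ blocks, and are invariant under permutations of the unread observations within each data set. These $\sigma$-fields increase from $\G_0$. The conditional expectation given $\G_{b-1}$ of a function of block $b$ is its symmetrization over the unread data, which are i.i.d.\ within each set. Lemma~\ref{lem:U} applies to it with $\rho=O(1/L)$.

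Let $A_{i,b}$ be the average of $\psi_{i,N}$ over the unread part of data set $i$ at stage $b$, and let $Y_{i,b}$ be its sum over block $b$. As $\E|\eta_b|^2=O(1/L)$, Lemma~\ref{lem:U} and \eqref{psi} give
\begin{equation}\label{drift}
\Big\|\E[\eta_b\mid\G_{b-1}]-\frac\ell{\sqrt N}\sum_iA_{i,b-1}\Big\|_2=O(L^{-3/2}).
\end{equation}
These errors sum to $O(L^{-1/2})$. We also have the identities
\begin{gather*}
A_{i,b}-A_{i,b-1}=-\frac{Y_{i,b}-\E[Y_{i,b}\mid\G_{b-1}]}{n_{i,b}},\\
\sum_{b=1}^MA_{i,b-1}=MA_{i,0}+\sum_{b=1}^M(M-b)(A_{i,b}-A_{i,b-1}).
\end{gather*}
Put $c_{i,b}=(M-b)\ell/n_{i,b}\in[0,1]$ and
\[
\kappa_b=\eta_b-\sum_ic_{i,b}\frac{Y_{i,b}}{\sqrt N},\qquad e_b=\kappa_b-\E[\kappa_b\mid\G_{b-1}].
\]
Since $\Lambda=\sqrt N\sum_iA_{i,0}=O_p(1)$, we obtain
\begin{equation}\label{decomp}
\sum_{b=1}^M\eta_b=(1-\varepsilon)\Lambda+\sum_{b=1}^Me_b+o_p(1).
\end{equation}

Each $\kappa_b$ is a mean-zero function of block $b$, with $\E|\kappa_b|^2=O(1/L)$. The variable $Y_{i,b}/\sqrt N$ is a sum of independent centered terms of size $O(L^{-1/4})$ and total variance $O(1/L)$. Its fourth moment is therefore $O(L^{-3/2})$. Together with \eqref{trunc}, this gives $\E|\kappa_b|^4=O(L^{-3/2})$, so $\sum_b\E|e_b|^4\to0$. By Lemma~\ref{lem:U},
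\[
\big\|\E[\kappa_b\kappa_b^\top\mid\G_{b-1}]-\E\kappa_b\kappa_b^\top\big\|_2=O(L^{-5/4}),\qquad\E\big|\E[\kappa_b\mid\G_{b-1}]\big|^2=O(L^{-2}).
\]
Both bounds tend to zero after summing over $b$. Lemma~\ref{lem:mclt} applies with $V_N=\sum_b\E\kappa_b\kappa_b^\top$, and \eqref{decomp} yields
\begin{equation}\label{cond}
\Sym e^{\im\theta^\top\sum_b\eta_b}-\exp\Big(\im(1-\varepsilon)\theta^\top\Lambda-\tfrac12\theta^\top V_N\theta\Big)\overset p\to0.
\end{equation}

\emph{Step 4: Identification of $V_N$.} By \eqref{trunc}, $\sum_b\eta_b\Rightarrow\mathcal N(0,(1-\varepsilon)\Sigma)$. By \eqref{lind} and the Lindeberg-Feller theorem, $\E e^{\im\vartheta^\top\Lambda}-e^{-\vartheta^\top\Gamma_N\vartheta/2}\to0$ for every $\vartheta$. Taking expectations in \eqref{cond} shows that
\[
V_N=(1-\varepsilon)\Sigma-(1-\varepsilon)^2\Gamma_N+o(1).
\]
Combine this with \eqref{tail}, \eqref{reduced} and \eqref{cond}, and let $\varepsilon\downarrow0$. Since $\Lambda$ is bounded in $L^2$, \eqref{key} follows.
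\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:key} under Assumption~\ref{a:mart}]
Drop the primes, let $D$ be the vector of the $D_t$, and take
\begin{equation}\label{psimart}
\psi_{i,N}(x)=\psi_i(x)=\sum_{a=1}^{T_i}\E_\pi[D(W_0,\xi_1)\mid X_{i,a}(1)=x].
\end{equation}
This is a fixed mean-zero function in $L^2(P_i)$, so \eqref{lind} holds. Changing $Z$ by $o_p(1)$ does not affect \eqref{key}. We may thus assume $W_0\sim\pi$ and $Z=N^{-1/2}\sum_kD(W_{k-1},\xi_k)$. The martingale CLT gives $\Sigma=\E_\pi DD^\top$.

Both $Z$ and $\Lambda$ are linear in $D$, with $L^2$ norms $O(\|D\|_2)$ uniformly in $N$. By density, it suffices to prove \eqref{key}, with $\Sigma=\E_\pi DD^\top$, for finite sums
\[
D(w,\xi)=\sum_sa_s(w)G_s(\xi),
\]
where $a_s$ and $G_s$ are bounded and $\E G_s(\xi_1)=0$.

We repeat Step 3 with $\ell=1$, $M=\lfloor(1-\varepsilon)N\rfloor$ and $\eta_b=D(W_{b-1},\xi_b)/\sqrt N$. The state $W_0$ is added to every $\G_b$ and averaged out at the end. Put $\bar G_{s,b}=\E[G_s(\xi_{b+1})\mid\G_b]$. This is a U-statistic of the unread data with a bounded kernel, so $\|\bar G_{s,b}\|_2=O(N^{-1/2})$ and $|\bar G_{s,b}-\bar G_{s,b-1}|=O(1/N)$. Divide time into windows of a fixed length $k$, and freeze $\bar G_{s,b}$ on each window. Cauchy-Schwarz gives
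\[
\limsup_N\E\Big|\frac1{\sqrt N}\sum_{b<M}\big(a_s(W_b)-\pi a_s\big)\bar G_{s,b}\Big|\le C\Big\|\frac1k\sum_{b<k}a_s(W_b)-\pi a_s\Big\|_2,
\]
with $C$ independent of $k$. The right side vanishes as $k\to\infty$ by the ergodic theorem. In $\sum_b\E[\eta_b\mid\G_{b-1}]$ we can therefore replace $a_s(W_{b-1})$ by $\pi a_s$. Lemma~\ref{lem:U}, applied to $\sum_s(\pi a_s)G_s$ with $\rho=O(1/N)$, then gives
\[
\sum_b\E[\eta_b\mid\G_{b-1}]=N^{-1/2}\sum_b\sum_iA_{i,b-1}+o_p(1).
\]
This takes the place of \eqref{drift}, and \eqref{decomp} follows as before.

Now $|\kappa_b|=O(N^{-1/2})$ and $\|\E[\kappa_b\mid\G_{b-1}]\|_2=O(1/N)$. The matrix $N\E[\kappa_b\kappa_b^\top\mid\G_{b-1}]$ is a finite linear combination of U-statistics with bounded kernels, each within $O(N^{-1/2})$ of its mean in $L^2$. The coefficients are products of two factors chosen among the $a_s(W_{b-1})$ and the $c_{i,b}$. The $c_{i,b}$ are deterministic with increments $O(1/N)$. The ergodic theorem, used on windows as above, shows that $\sum_b\E[e_be_b^\top\mid\G_{b-1}]$ is within $o_p(1)$ of a bounded deterministic matrix. Lemma~\ref{lem:mclt} gives \eqref{cond}. The last $N-M$ steps contribute covariance $\varepsilon\Sigma+o(1)$ to $Z$, and $\sum_b\eta_b\Rightarrow\mathcal N(0,(1-\varepsilon)\Sigma)$ by the martingale CLT. Step 4 now completes the proof.
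\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:method}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each run of length $N'\in\{N,\lfloor N/2\rfloor\}$ has the law $\Prob_\nu$. Assumption~\ref{a:clt}, with the conditions on $\nu$ in Assumption~\ref{a:mix} or~\ref{a:mart}, gives $\sqrt{N'}(\bar Q-Q)\Rightarrow\mathbb Z$. Any fixed number of normalized runs is therefore jointly asymptotically tight.

Pass to a subsequence along which two normalized full runs $(Z_1,Z_2)$ on the same data converge jointly. Fix finitely many indices. By Proposition~\ref{prop:key} and the Lindeberg-Feller theorem, the limit is Gaussian on these indices, and its cross-covariance equals every limit point of $\Gamma_N$. Let $\Gamma$ be the cross-covariance function of the limit. Then $\Gamma_N\to\Gamma$ on every finite index set, so $\Gamma$ is a covariance function. Also $\Gamma\preceq\Sigma$, because $2(\Sigma-\Gamma)$ is the covariance of the limit of $Z_1-Z_2$. The matrices $\Gamma_N$ for half data sets have the same limit, since the ratios $N'/n_i'$ do.

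Let $\sigma_{b,i,j}=\pm1$ indicate the half containing $X_{i,j}$ in split $b$, with value $0$ for an observation left out. Put $\sigma_{0,i,j}=1$ and
\[
\Lambda_b=\sqrt N\sum_i\frac1{n_i}\sum_j\sigma_{b,i,j}\,\psi_{i,N}(X_{i,j}),\qquad b=0,\ldots,B.
\]
Given the data and the splits, all runs are independent. Apply \eqref{key} to each of them and multiply. The conditional characteristic function of $\sqrt N(\hat Q-Q,\Delta_1,\ldots,\Delta_B)$ at $(\theta_0,\ldots,\theta_B)$ is
\[
\prod_{b=0}^B\exp\Big(\im\theta_b^\top\Lambda_b-\frac1{2R}\theta_b^\top(\Sigma-\Gamma)\theta_b\Big)+o_p(1).
\]
Here we used that $\sqrt N\Delta_b$ is $2^{-1/2}+o(1)$ times the difference of the two normalized half-sample estimators.

Finally, $n_i^{-1}\sum_j\sigma_{a,i,j}\sigma_{b,i,j}\overset p\to I(a=b)$. Given the splits, \eqref{lind} and the Lindeberg-Feller theorem show that $\Lambda_0,\ldots,\Lambda_B$ converge to independent $\mathcal N(0,\Gamma)$ vectors. This identifies the finite-dimensional limits, and tightness completes the proof.
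\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Take a subsequence as in Theorem~\ref{thm:main}. The covariance \eqref{cov} dominates $\Sigma/R\not\equiv0$, so $\Prob(\|\mathbb H_0\|=0)=0$. The supremum of a bounded Gaussian process can have an atom only at the left end of its support \cite{tsi}. For the norm of a tight mean-zero Gaussian element, that end is $0$. Hence the $\|\mathbb H_b\|$ are i.i.d.\ with a continuous law, and the rank of $\|\mathbb H_0\|$ among them is uniform. The coverage tends to the probability that this rank is at most $b^*$, which is $b^*/(B+1)$ for every subsequence. For uniformity, apply this to a sequence of models that nearly maximize the coverage error.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ks}]
The $\beta(k)$ are the absolute regularity coefficients of the stationary chain. For a stationary sequence with summable such coefficients, the empirical process indexed by a countable Vapnik-Chervonenkis class of sets converges to a tight Gaussian limit \cite{rio98}. Apply this to the lower orthants of $\mathbb R^d$ and multiply by $\varrho$ to get Assumption~\ref{a:clt}. Harris ergodicity gives Assumption~\ref{a:mix}. By right-continuity, suprema over $\mathbb Q^d$ and $\mathbb R^d$ agree.
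\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:markov}]
Generate the trace from $m$ independent infinite i.i.d.\ lists, reading the next entry of list $i$ after each visit to $i$, as in \cite{bill}. If $\mu$ is the stationary law of $J$, then $n_i^\circ=n\mu_i+O_p(\sqrt n)$. The probability that a grid point lies between $n_i^\circ$ and $n\mu_i$ is at most $\E\min(1,n^{-3/4}|n_i^\circ-n\mu_i|)\to0$. With probability tending to one, the procedure therefore agrees with the one that rounds $n\mu_i$ and uses initial segments of the lists. Given $V$, the latter has independent i.i.d.\ data sets of deterministic sizes satisfying Assumption~\ref{a:size}. Apply Corollary~\ref{cor:band} and integrate over $V$.
\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:impl}}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We first show that Proposition~\ref{prop:key} holds with functions $IF_i$ that do not depend on $N$. Under Assumption~\ref{a:mart}, take \eqref{psimart}. In the Harris case, work with one index $t$ at a time. Take $p$ and $D_j$ from Lemma~\ref{lem:harris}, and define
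\[
IF_i(t,x)=\frac1p\sum_{a=1}^{pT_i}\E_\pi[D_1\mid X_{i,a}=x],\qquad H=\frac1{\sqrt\ell}\sum_{j\le\ell/p}D_j.
\]
Here $\ell\to\infty$ by \eqref{gaps}. By Lemma~\ref{lem:harris} and \eqref{trunc}, $\bar\zeta-H\overset p\to0$. The variables $\bar\zeta^2$ are uniformly integrable by \eqref{trunc}. So are the $H^2$, because $H\Rightarrow\mathcal N(0,\E_\pi D_1^2/p)$ and $\E H^2\to\E_\pi D_1^2/p$. Thus $\|\bar\zeta-H\|_2\to0$.

An observation read in the $j$-th group of $p$ steps is independent of $D_1,\ldots,D_{j-1}$, and $D_{j+1},D_{j+2},\ldots$ have conditional mean zero given it. So formula \eqref{psi}, applied to $H$ in place of $\bar\zeta$, gives $(p\lfloor\ell/p\rfloor/\ell)IF_i(t,\cdot)$. The first bound of Lemma~\ref{lem:U} now shows that $\psi_{i,N}\to IF_i$ in $L^2(P_i)$. We may therefore use $IF_i$ in \eqref{key}, and $\Gamma_N$ converges to the stated $\Gamma$.

Now let $R\to\infty$, and let $Z_1,\ldots,Z_R$ be the normalized runs. Put $s_t^2=\Sigma(t,t)-\Gamma(t,t)$, and let $z_a$ be the standard normal $a$-quantile. By \eqref{key}, the conditional law of $Z_r(t)-\Lambda(t)$ given the data converges in probability to $\mathcal N(0,s_t^2)$. The runs are conditionally i.i.d. By Chebyshev's inequality, their sample $a$-quantile at $t$ is
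\begin{equation}\label{quant}
\Lambda(t)+s_tz_a+o_p(1),\qquad0<a<1.
\end{equation}
The case $a=1/2$ is \eqref{linear}.

For tightness, fix $\delta\in(0,1/4)$. Since $Z_1\Rightarrow\mathbb Z$, there is a finite partition of $\T$ such that, for large $N$, the probability that $Z_1$ oscillates by more than $\delta$ on some cell is at most $\delta^2$. By Markov's inequality, with probability at least $1-\delta$, at most a fraction $\delta$ of the runs do so. On this event, for large $R$, the median at any point of a cell is within $\delta$ of the interval between the sample $(1/2-2\delta)$- and $(1/2+2\delta)$-quantiles at a fixed point of that cell. By \eqref{quant}, the median then oscillates on each cell by at most
\[
2\delta+2z_{1/2+2\delta}\sup_t\Sigma(t,t)^{1/2}+o_p(1).
\]
This proves asymptotic tightness \cite[Theorem~1.5.6]{vw}. The same arguments apply to each half sample. The joint limit now follows from that of $\Lambda_0,\ldots,\Lambda_B$, and the coverage follows as in Corollary~\ref{cor:band}.
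\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
The log-likelihood ratio of the perturbed to the true inputs of a run of length $N$ is
\[
\frac1{\sqrt N}\sum_i\sum_{j\le T_iN}g_i(X_{i,j})-\frac12\sum_iT_iP_ig_i^2+o_p(1),
\]
and it is a permutation-invariant function of these observations. Apply \eqref{key} with $N'=N$, $n_i'=T_iN$ and $\psi_{i,N}=IF_i(t,\cdot)$. It shows that $S_N(t)/\sqrt N$ and the log-likelihood ratio are jointly asymptotically normal, with covariance $\dot Q=\sum_iP_i(IF_i(t,\cdot)g_i)$. By Le Cam's third lemma, $S_N(t)/\sqrt N\Rightarrow\mathcal N(\dot Q,\Sigma(t,t))$ under the perturbed inputs. Comparing with \eqref{local} gives \eqref{deriv}.

The experiment formed by the data is locally asymptotically normal, with squared norm $\sum_i(T_i/\lambda_i)P_ig_i^2$ on the linear space of perturbations. The functional $g\mapsto\dot Q$ has squared dual norm $\Gamma(t,t)$. The convolution theorem \cite[Theorem~3.11.2]{vw} gives the lower bound. Finally, \eqref{linear} and the third lemma give $\sqrt N(\tilde Q(t)-Q(t))\Rightarrow\mathcal N(\dot Q,\Gamma(t,t))$ under the perturbed inputs. With \eqref{deriv}, this proves regularity.
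\end{proof}

\subsection{Proofs of Results in Section~\ref{sec:ex}}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Let $q=\lceil n^{2/3}\rceil$, let $A\subset\{1,\ldots,n^6\}$ have $n^3$ elements, and let $P_1$ be uniform on $A$. The state holds the last $q$ inputs and a fresh fair coin $U_k\in\{0,1\}$. The output is $U_k$ if those inputs are distinct and all lie in $A$, and is $0$ otherwise. Start from any $q$ distinct elements of $A$. Under every input law, the state after $q$ steps is stationary and independent of the initial state. With probability $1-O(1/n)$, a run under $P_1$ contains no repetition and its outputs are the coins. Also $Q=1/2-O(q^2/n^3)$. Assumptions~\ref{a:size}--\ref{a:mix} follow.

Choose $A$ uniformly at random, and let $\tilde P$ be the fitted law. Given the data, an unobserved integer lies in $A$ with probability at most $n^{-3}$. Hence $\E\tilde P(A\setminus\mathrm{data})\le n^{-3}$. Under any law, the probability that $q$ independent draws are distinct and lie in a given set of at most $n$ points is at most $\prod_{j<q}(1-j/n)$, by Maclaurin's inequality. The expected steady-state mean of the fitted model is thus at most
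\[
qn^{-3}+e^{-q(q-1)/(2n)}\to0.
\]
For each $n$, some fixed $A$ satisfies this bound.

(b) Let the inputs $X_k$ be fair signs. The state is $(\varsigma_k,X_k)$, where the sign $\varsigma_k$ flips independently with probability $N^{-2}$ at each step. The outputs $\varsigma_kX_k$ are i.i.d.\ fair signs, so Assumption~\ref{a:clt} holds. With probability tending to one, neither run contains a flip. Then $\sqrt N\hat Q$ is $N^{-1/2}\sum_jX_{1,j}$ times the average of two independent fair signs. Its limit is the equal mixture of a point mass at $0$ and $\mathcal N(0,1)$.

(c) Let $X\sim P_1$ take positive integer values, with $P_1\{1\}>0$, $\E X<\infty$ and $\E X^2=\infty$. Put $\phi(w,x)=w-1$ for $w\ge1$ and $\phi(0,x)=x-1$, with output $I(w=0)$. This renewal chain is Harris ergodic and $Q=1/\E X$. Since $\E X^2=\infty$, there is a bounded mean-zero $g$ with $P_1g^2\le1$ and $\E[Xg(X)]>2c(\E X)^2$. Then $|Q^g-Q|>2c/\sqrt n$ for large $n$.

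Let $E$ be the event that the estimator is farther than $c/\sqrt n$ from $Q$. The likelihood ratio of the data has second moment at most $(1+1/n)^n\le e$. If $E$ has probability below $1/6$ under $P_1$, then by Cauchy-Schwarz it has probability at most $\sqrt{e/6}<5/6$ under $P_1^g$. Outside $E$, the estimator is farther than $c/\sqrt n$ from $Q^g$.

(d) Let $Z_1,\ldots,Z_R$ and $Z_1',\ldots,Z_R'$ be normalized runs on the same data. Given the data, the differences $Z_r-Z_r'$ are independent and symmetric. Therefore
\[
\Prob(|Z_1-Z_1'|>x)\le2\,\Prob\Big(\Big|\sum_r(Z_r-Z_r')\Big|>x\Big).
\]
So the difference of any two runs is $O_p(1)$, and hence
\[
Z_1=\sqrt N(\hat Q-Q)+\frac1R\sum_r(Z_1-Z_r)=O_p(1).
\]
Thus $S_N/\sqrt N$ is bounded in probability under $\Prob_\nu$. The same holds under $\Prob_\pi$, because $\|\nu K^k-\pi\|_{TV}\to0$. For a Harris ergodic chain and $f\in L^2(\pi)$, this boundedness is equivalent to the CLT \cite[Theorem~II.2.3]{chen}.
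\end{proof}

\end{document}
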